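# Optimal penalty shapes for model selection in Gaussian-gated mixture of experts models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixtures of experts (MoE) describe heterogeneous regression data by letting a gating network blend simple regression models. For Gaussian-gated localized MoE (GLoME) models and their block-diagonal versions (BLoME), Nguyen, Nguyen, Chamroukhi and Forbes proved finite-sample oracle inequalities for penalized maximum likelihood, with penalties at least proportional to the number of parameters. We show that these inequalities hold with penalties that can be far smaller, and we identify the optimal shape. For $K$ experts, $n$ observations, and fixed dimensions and degree, it is $\min\{K,\sqrt{nW},V\}$ up to logarithms. Here $W$ and $V$ are explicit functions of the smallest allowed widths of the gates and experts. A minimax lower bound matches all three terms, and for polynomially small widths it also matches the logarithmic factors of the first two. In particular, unpenalized maximum likelihood with an unlimited number of experts is nearly minimax. In any dimension, the penalty need only grow polylogarithmically with the degree of polynomial means.

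## 1. Introduction

### 1.1. Mixture of experts models

A mixture of experts [14] is a finite mixture of regression models whose weights vary with the covariates. We study the version of Xu, Jordan and Hinton [24], in which the experts are Gaussian and the weights are normalized Gaussian densities. It underlies, for example, the inverse regression method of [8]. Following [20], we call it the GLoME model, and we speak of the BLoME model when the covariance matrices of the experts are block-diagonal.

### 1.2. Goals

To fit such a model one must choose the number of experts, the degree of their mean functions and the block structures. Theorems 3.1 and 3.2 of Nguyen, Nguyen, Chamroukhi and Forbes [20] show that a penalized maximum likelihood estimator (PMLE) does this well when the penalty of a model $S_m$ exceeds a multiple of $(C+\ln n)\dim(S_m)$. That paper leaves open the minimax analysis of the PMLE, and the extension to MoE models of the $n^{-1/2}$ rates known in convex aggregation. Our goal is to determine how the penalty, and with it the remainder of the oracle inequality, must depend on the model.

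### 1.3. Related literature

Penalties proportional to the dimension have been obtained for Gaussian mixtures [17], mixtures of regressions [9] and softmax-gated MoE models [19]. The results of [19, 20] rest on the general theorem of Cohen and Le Pennec [5]. For squared loss, Ghosh, Nguyen and Rinaldo [11] recently proved oracle inequalities with a remainder linear in $K$. Their matching lower bound concerns gates that can separate $K$ groups of design points exactly. He et al. [13] give oracle bounds for learning the gates.

Bounds free of $K$ are classical for mixtures with constant weights. Under boundedness assumptions on the densities, maximum likelihood has a remainder of order $n^{-1/2}$ up to logarithms [7, 16, 22]. Without such assumptions, the worst-case rate over dictionaries of $K$ densities is linear in $K$ [6]. Gaussian mixtures with arbitrary mixing distributions on a compact set can be estimated at nearly parametric rates [10, 25], and the nonparametric maximum likelihood estimator of a location mixture uses few components [12]. Softmax gates with a nonparametric mixing measure are considered in [21]. We are not aware of a result that determines the penalty shape, or the minimax risk, of Gaussian-gated models jointly in the number of experts and the widths.

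### 1.4. Main contributions

Let $L$ and $D$ be the dimensions of the covariate and the response. Let $\gamma$ and $\sigma$ be the smallest standard deviations allowed for the gates and the experts.

First, Theorems 3.1 and 3.2 give the oracle inequalities of [20], for the same estimator, with $(C+\ln n)\dim(S_m)$ replaced by a complexity that is never larger in order. For fixed dimensions and degree this complexity is of order
$$
\min\big\{K\ell,\ \sqrt{nW\ell},\ V\ell^{D+L+1}\big\},\qquad W\asymp\gamma^{-L}\sigma^{-D},\quad V=(\gamma\wedge\sigma)^{-L}\sigma^{-D},\quad \ell\asymp\ln\frac{3n}{\gamma\sigma}.
$$
It remains finite when the number of experts is unlimited. As a function of the polynomial degree $d$, it grows at most like $(\ln d)^{2L+1}$, whereas the dimension grows like $d^L$.

Second, Theorem 3.3 shows that each of the three terms is necessary. It gives the minimax risk up to logarithms for all $(n,K,\gamma,\sigma)$. For polynomially small widths, it gives the risk up to constants inside the first two regimes.

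Third, Corollary 3.4 bounds the damage that any data-driven penalty can do by being too small. Example 3.5 shows that the oracle bound itself can improve by a power of $n$.

### 1.5. Main challenges

Because the gates are normalized, a GLoME density is a ratio of two mixtures, and results on convex hulls do not apply directly. Moreover, gates of width $\gamma$ can switch over distances of order $\gamma^2$, so a smoothness argument suggests $\gamma^{-2L}$ degrees of freedom. We show that the right order is $\gamma^{-L}$, using a change of variables inspired by Minty's parametrization of monotone maps [18]. For the lower bound, the middle regime requires overlapping experts, so a construction with disjoint bumps does not suffice.

We adapt several known tools. Maurey's random approximation was used for penalized likelihood in [2]. Sampling terms in proportion to their maximal relative weight is due to Langberg and Schulman [15], and Chen et al. [4] bound the sum of these weights for linear softmax attention. The reduction of mixtures through Carathéodory's theorem follows [10, 25]. Our sparse prior is in the spirit of [23].

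### 1.6. Organization

Section 2 sets up the models and Section 3 states the results. Section 4 derives them from a general selection theorem and five lemmas, which are proved in Appendix A. Section 5 lists what remains open.

## 2. Notation and framework

We write $[K]=\{1,\dots,K\}$, $|\cdot|$ for the Euclidean norm, and $\phi_D(\cdot;\mu,\Sigma)$ for the Gaussian density on $\mathbb R^D$. The observations $(X_i,Y_i)_{i\in[n]}$ are independent, with values in $\mathbb R^D\times\mathcal Y$, where $\mathcal Y=[0,1]^L$. The covariates $Y_i$ may have different laws. Given $Y_i=y$, the response $X_i$ has an arbitrary unknown density $s_0(\cdot\mid y)$. This is the inverse regression convention of [20]; exchanging the letters gives the forward models.

### 2.1. GLoME and BLoME models

We consider the conditional densities
$$
s(x\mid y)=\sum_{k=1}^K g_k(y)\,\varphi_k(x\mid y),\qquad g_k=\frac{e^{w_k}}{\sum_j e^{w_j}},\tag{2.1}
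$$
where
$$
w_k(y)=\ln\big(\pi_k\phi_L(y;c_k,\Gamma_k)\big),\qquad \varphi_k(x\mid y)=\phi_D(x;\upsilon_k(y),\Sigma_k),\qquad \upsilon_k=\sum_{r=1}^q\alpha_{k,r}\psi_r .
$$
The $q=q(d)$ functions $\psi_r:\mathcal Y\to[-1,1]$ are given. We speak of *polynomial means* when they are the $q=\binom{L+d}{d}$ monomials of degree at most $d$. Each $\Sigma_k$ is block-diagonal along a partition $B_k$ of $[D]$. The GLoME model corresponds to partitions with a single block.

Given $A,T,\Lambda\ge1$ and $\gamma,\sigma\in(0,1]$, we impose
$$
\pi_k>0,\quad \|c_k\|_\infty\le A,\quad \Gamma_k\succeq\gamma^2I,\quad \|\alpha_{k,r}\|_\infty\le T,\quad \sigma^2I\preceq\Sigma_k\preceq\Lambda^2I.\tag{2.2}
$$
The boundedness conditions of [20] imply (2.2). They also include a lower bound on $\pi_k$ and an upper bound on $\Gamma_k$, which we do not need.

### 2.2. Collection of models and their complexity

For $m=(K,d,(B_k)_{k\in[K]},\gamma,\sigma)$, let $\overline S_m$ be the set of densities (2.1) satisfying (2.2). We allow $K=\infty$, meaning any finite number of experts, each with a single block. A *collection* is a countable family $(S_m)_{m\in\mathcal M}$ of nonempty sets $S_m\subset\overline S_m$, with weights $z_m\ge0$ such that $\Xi=\sum_m e^{-z_m}<\infty$.

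Omitting the index $m$, put
$$
\ell=\ln\frac{3nDLqAT\Lambda}{\gamma\sigma},\qquad \Omega=\Big(\frac{20A}{\gamma}\Big)^L,\qquad W=\Omega\Big(\frac{qT+\Lambda}{\sigma}\Big)^D,\qquad V=(\gamma\wedge\sigma)^{-L}\sigma^{-D}.
$$
Let $\bar q=\min\{q,(7\ell)^{2L}\}$ for polynomial means, and $\bar q=q$ otherwise. The effective size of one component with partition $B$ is
$$
p(B)=\binom{L+2}{2}+D\bar q+\sum_{b\in B}\binom{\operatorname{card}(b)+1}{2},
$$
and we set $p=\max_kp(B_k)$. The *complexity* of the model is
$$
\mathfrak D_m=\min\Big\{\ell\sum_{k=1}^Kp(B_k),\ \ \sqrt{npW\ell},\ \ C_\star V\ell^{D+L+1}\Big\}.\tag{2.3}
$$
The third term is included only for polynomial means. The constant $C_\star$ comes from Lemma 4.6 and depends only on $(D,L,d,A,T,\Lambda)$.

### 2.3. Loss functions and penalized maximum likelihood estimator

As in [5, 20], for $\rho\in(0,1)$ we use
$$
\mathrm{KL}^{\otimes n}(s,t)=\frac1n\sum_{i=1}^n\mathbb E\,\mathrm{KL}\big(s(\cdot\mid Y_i),t(\cdot\mid Y_i)\big),\qquad \mathrm{JKL}^{\otimes n}_\rho(s,t)=\frac1\rho\mathrm{KL}^{\otimes n}\big(s,(1-\rho)s+\rho t\big).
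$$
The squared Hellinger distance $h^2(s,t)$ is the same average of $\int(\sqrt s-\sqrt t)^2dx$. One has $h^2\le\mathrm{KL}^{\otimes n}$, and $C_\rho h^2\le\mathrm{JKL}^{\otimes n}_\rho$ for some $C_\rho>0$ [5, Proposition 1].

Let $\mathcal L_n(s)=\sum_i\ln\big(s_0(X_i\mid Y_i)/s(X_i\mid Y_i)\big)$. This is the negative log-likelihood up to a term that does not depend on $s$. Given tolerances $\eta,\eta'\ge0$, a PMLE is any measurable $\widehat s_{\widehat m}$, where $\widehat s_m\in S_m$ and
$$
\mathcal L_n(\widehat s_m)\le\inf_{s\in S_m}\mathcal L_n(s)+\eta,\qquad \mathcal L_n(\widehat s_{\widehat m})+\operatorname{pen}(\widehat m)\le\inf_{m}\big\{\mathcal L_n(\widehat s_m)+\operatorname{pen}(m)\big\}+\eta'.\tag{2.4}
$$

## 3. Main results

### 3.1. Deterministic collection of models

**Theorem 3.1** (Oracle inequality for GLoME and BLoME models). *For every $\rho\in(0,1)$ and $C_1>1$ there is a constant $\kappa$, depending on nothing else, with the following property. For any collection and any $s_0$, if*
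$$
\operatorname{pen}(m)\ge\kappa(\mathfrak D_m+z_m)\quad\text{for all }m\in\mathcal M,\tag{3.1}
$$
*then*
$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\widehat s_{\widehat m})\le C_1\inf_{m\in\mathcal M}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\operatorname{pen}(m)}n\Big)+C_1\frac{\kappa\Xi+\eta+\eta'}n .
$$

For the models of [20], $\sum_kp(B_k)$ is at most the number of scalar parameters plus one, and $\ell\le C+\ln n$. The first term of (2.3) therefore recovers Theorem 3.1 of [20], apart from the factor $C_1$ on the optimization tolerances.

The other two terms do not involve $K$. For example, take $K=n$ and polynomial means, with fixed dimensions, degree and bounds. The remainder in [20] is then at least of order $\ln n$, whereas $\mathfrak D_m/n=O((\ln n)^{D+L+1}/n)$.

### 3.2. Random subcollection of models

There are too many block structures to fit them all, so one usually searches a list built from the data.

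**Theorem 3.2** (Oracle inequality for a random subcollection). *Suppose that for some $\tau,\epsilon_{KL}>0$, each $S_m$ contains a density $\bar s_m\ge e^{-\tau}s_0$ with*
$$
\mathrm{KL}^{\otimes n}(s_0,\bar s_m)\le\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\epsilon_{KL}/n .
$$
*Let $\widehat s_{\widehat m}$ be a PMLE over a nonempty random subset $\widetilde{\mathcal M}\subset\mathcal M$. There is $\kappa=\kappa(\rho,C_1)$ such that (3.1) implies*
$$
\begin{aligned}
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\widehat s_{\widehat m})\le{}& C_1\,\mathbb E\inf_{m\in\widetilde{\mathcal M}}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\operatorname{pen}(m)+\kappa(1\vee\tau)z_m}n\Big)\\
&+C_1\frac{\kappa(1\vee\tau)\Xi+\epsilon_{KL}+\eta+\eta'}n .
\end{aligned}
$$

The assumption on $\bar s_m$ is that of [20, Theorem 3.2]. Besides being smaller, the required penalty no longer involves the unknown $\tau$.

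### 3.3. Minimax optimality of the penalty shape

Let $\mathcal R_m=\inf_{\widehat s}\sup_{s_0\in\overline S_m}\mathbb E\,h^2(s_0,\widehat s)$, where the infimum is over all estimators.

**Theorem 3.3** (Minimax risk). *Consider polynomial means of degree $d\ge1$, and let the $Y_i$ be uniform on $\mathcal Y$.*

*(a) There are $c,C>0$, depending only on $(D,L,d,A,T,\Lambda)$, such that for all $n$, $K\le\infty$, $\gamma$, $\sigma$ and all block structures,*
$$
c\min\big\{K,\sqrt{nW},V,n\big\}\le n\mathcal R_m\le C\min\big\{K\ell,\sqrt{nW\ell},V\ell^{D+L+1},n\big\}.
$$
*The upper bound is achieved by maximum likelihood over $\overline S_m$, with tolerance $\eta\le1$.*

*(b) Let $\epsilon>0$, $n\ge3$ and $K\ge2$. Suppose that $\gamma\wedge\sigma\ge n^{-1/\epsilon}$, $\sigma\le n^{-\epsilon}$ and $K\wedge\sqrt{nW}\le n^{-\epsilon}(V\wedge n)$. Then, with constants that also depend on $\epsilon$,*
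$$
\mathcal R_m\asymp\min\Big\{\frac{K\ln n}n,\ \sqrt{\frac{W\ln n}n}\Big\}.
$$

Applied to a collection with one model, Theorem 3.1 bounds $\mathcal R_m$. Hence $\mathfrak D_m$ cannot be replaced there by a quantity of smaller order than the lower bound in (a).

To illustrate, let $K=\infty$, $\gamma=1$ and $\sigma=n^{-a}$.

- If $0\le a\le1/(D+2L)$, the minimax risk is $n^{a(D+L)-1}$ up to logarithms.
- If $1/(D+2L)<a<1/D$, it is of exact order $\sqrt{n^{aD-1}\ln n}$. This is the convex aggregation regime.
- If $a\ge1/D$, it does not tend to zero.

### 3.4. Practical application of the oracle inequalities

In practice the penalty is calibrated from the data, for instance by the slope heuristic, and may violate (3.1).

**Corollary 3.4.** *Suppose that all the $S_m$ lie in one model $\overline S_{m_\infty}$ with $K=\infty$. Let $\operatorname{pen}\ge0$ be any penalty, possibly zero or data-dependent. Then*
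$$
\mathbb E\,\mathrm{JKL}^{\otimes n}_\rho(s_0,\widehat s_{\widehat m})\le C_1\inf_{m\in\mathcal M}\Big(\inf_{s\in S_m}\mathrm{KL}^{\otimes n}(s_0,s)+\frac{\mathbb E\operatorname{pen}(m)}n\Big)+C_1\frac{\kappa(\mathfrak D_{m_\infty}+1)+\eta+\eta'}n .
$$

For polynomial means with fixed dimensions, maximal degree and bounds, under-penalization thus costs at most $O((\ln n)^{D+L+1}/n)$, however many experts are allowed.

The last two terms of (2.3) come from approximating large mixtures by small ones. They mainly affect which penalties are admissible and the risk of each large model, rather than the value of the infimum over a nested collection. The reduction from $q$ to $\bar q$ can lower that value too.

**Example 3.5.** Let $D=L=1$ and $A=T=\Lambda=\gamma=\sigma=1$, with a uniform design and $s_0(x\mid y)=\phi_1(x;\sqrt{1-y},1)$. Use polynomial means, all pairs $(K,d)$ of positive integers, $S_m=\overline S_m$, $z_m=2\ln(Kd)$, bounded tolerances, and equality in (3.1).

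The Taylor polynomial of $\sqrt{1-y}$ of degree $n$ has coefficients in $[-1,1]$ and uniform error $4^{-n}\binom{2n}{n}\le n^{-1/2}$. Taking $(K,d)=(1,n)$ in Theorem 3.1 gives the risk bound $O((\ln n)^3/n)$.

In contrast, the bound of [20] is at least $cn^{-8/9}$. Indeed, for $s\in\overline S_m$, the function $y\mapsto\int_0^\infty s(x\mid y)dx$ is $Cd^2$-Lipschitz, because $|\upsilon_k'|\le d^2$ and $\sum_k|g_k'|\le4$. For $s_0$, the same function changes by at least $c\sqrt u$ between $1-2u$ and $1-u$. The difference $\delta$ of the two functions therefore satisfies $|\delta(1-u)|+|\delta(1-2u)|\ge c\sqrt u$ for $u\le c'd^{-4}$. Pinsker's inequality gives $\mathrm{KL}^{\otimes n}(s_0,s)\ge2\int\delta^2\ge cd^{-8}$. Finally, $\dim(S_m)\ge d$ and $d^{-8}+d/n\ge n^{-8/9}$.

## 4. Proofs of the main results

### 4.1. A general model selection theorem

In place of brackets, we dominate each density by a geometric mean of densities from a finite set.

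**Definition 4.1.** A set $S$ of positive conditional densities has *cost at most* $\mathfrak c$ if there are $\varepsilon\ge0$ and a finite set $\mathcal T$ of positive conditional densities such that $n\varepsilon+\ln\operatorname{card}\mathcal T\le\mathfrak c$, and every $s\in S$ admits a probability $\mu$ on $\mathcal T$ with
$$
\ln s\le\varepsilon+\sum_{t\in\mathcal T}\mu(t)\ln t\qquad\text{on }\mathbb R^D\times\mathcal Y.\tag{4.1}
$$

**Theorem 4.2.** *Suppose that each $S_m$ has cost at most $\mathfrak c_m$. Put $a=C_1^{-1/2}$, $\lambda=\min\{1-\rho,1-a\}$ and $\kappa_0=3/\lambda^2$. There is a random variable $Z\ge0$ with $\mathbb EZ\le\kappa_0\Xi$ such that, almost surely, for all $m$ and all $s\in S_m$,*
$$
\frac n{C_1}\mathrm{JKL}^{\otimes n}_\rho(s_0,s)\le\mathcal L_n(s)+\kappa_0(\mathfrak c_m+z_m)+Z .
$$

*Proof.* Write $\mathcal J(t)=\mathrm{JKL}^{\otimes n}_\rho(s_0,t)$, and let
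$$
j(r)=r-1-\rho^{-1}\ln\big(1+\rho(r-1)\big),\qquad f(r)=r-1-(r^\lambda-1)/\lambda .
$$

*Step 1: the finite sets.* Both functions vanish at $1$, and
$$
f'(r)=1-r^{\lambda-1},\qquad j'(r)=1-\frac1{1+\rho(r-1)}.
$$
For $r\le1$, concavity gives $r^{1-\lambda}\le1+(1-\lambda)(r-1)\le1+\rho(r-1)$, so $f'\le j'\le0$. For $r\ge1$, it gives $f'\ge(1-\lambda)(1-1/r)\ge(1-\lambda)j'\ge0$. Hence $f\ge aj\ge0$.

Fix $y$ and a density $t$, and let $\omega=\int_{\{s_0=0\}}t$. Integrating over $\{s_0>0\}$, the JKL divergence at $y$ equals $\int s_0j(t/s_0)+\omega$, while
$$
\lambda^{-1}\Big(1-\int s_0(t/s_0)^\lambda\Big)=\int s_0f(t/s_0)+\omega .
$$
By independence, $\mathbb Ee^{-\lambda\mathcal L_n(t)}\le e^{-\lambda an\mathcal J(t)}$. Let $(\varepsilon_m,\mathcal T_m)$ be as in Definition 4.1, and let $Z$ be the positive part of
$$
\sup_m\max_{t\in\mathcal T_m}\big\{an\mathcal J(t)-\mathcal L_n(t)-\lambda^{-1}(\ln\operatorname{card}\mathcal T_m+z_m)\big\}.
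$$
Summing the exponential moments, as in [1], and using $u_+\le e^{\lambda u}/\lambda$ gives $\mathbb EZ\le\Xi/\lambda$.

*Step 2: continuity of the loss.* With $v=\rho(r-1)$, we have $j(r)\ge v^2/(2\rho(1+v_+))$, $j'(r)=v/(1+v)$ and $\rho r\le1+v$. Thus, for $r\ne1$,
$$
\frac{rj'(r)^2}{j(r)}\le\frac{2(1+v_+)}{1+v}\le\frac2{1-\rho}\le\frac2\lambda .
$$
So $u\mapsto\sqrt{j(u^2)}$ is $\sqrt{2/\lambda}$-Lipschitz. Now $\sqrt{\mathcal J(t)}$ is the $L^2$ norm of the function equal to $\sqrt{s_0j(t/s_0)}$ on $\{s_0>0\}$ and to $\sqrt t$ elsewhere. The triangle inequality gives $\sqrt{\mathcal J(s)}\le\sqrt{\mathcal J(t)}+\sqrt{2/\lambda}\,h(s,t)$. Since $(u+v)^2\le u^2/a+v^2/(1-a)$,
$$
\mathcal J(s)\le a^{-1}\mathcal J(t)+2\lambda^{-2}h^2(s,t).\tag{4.2}
$$

*Step 3: averaging.* Let $s\in S_m$, with $\mu$ as in (4.1). Integrating (4.1) against $s$ yields
$$
\sum_t\mu(t)h^2(s,t)\le\sum_t\mu(t)\mathrm{KL}^{\otimes n}(s,t)\le\varepsilon_m .
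$$
Evaluating (4.1) at the data yields $\sum_t\mu(t)\mathcal L_n(t)\le\mathcal L_n(s)+n\varepsilon_m$. Average (4.2) over $\mu$ and use the definition of $Z$ to get
$$
a^2n\mathcal J(s)\le\mathcal L_n(s)+(1+2\lambda^{-2})n\varepsilon_m+\lambda^{-1}(\ln\operatorname{card}\mathcal T_m+z_m)+Z.\qquad\square
$$

### 4.2. The cost of GLoME and BLoME models

Every expert, and hence every $s\in\overline S_m$, is bounded by
$$
F(x)=(2\pi\sigma^2)^{-D/2}\exp\Big(-\frac{\operatorname{dist}(x,[-qT,qT]^D)^2}{2\Lambda^2}\Big),\qquad 1\le\int F\le\Big(\frac{qT+\Lambda}\sigma\Big)^D .
$$
Taking $\mathcal T=\{F/\int F\}$ shows that
$$
\overline S_m\text{ has cost at most }n\ln\textstyle\int F\le\min\{nD\ell,\,nW\}.\tag{4.3}
$$

**Lemma 4.3** (Few experts). *Fix $K'\le n$ and partitions $B_1,\dots,B_{K'}$. There is a set $\mathcal N$ of positive conditional densities with $\ln\operatorname{card}\mathcal N\le C\ell\sum_kp(B_k)$, for an absolute constant $C$, such that the following holds. Every density (2.1)–(2.2) with $K'$ experts and these partitions satisfies $s\le e^{4/n}t$ for some $t\in\mathcal N$.*

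**Lemma 4.4** (Gaussian gating networks). *Under (2.2), for any number of experts, the numbers $\bar g_k=\max_{\mathcal Y}g_k$ satisfy $\sum_k\bar g_k\le\Omega$.*

**Lemma 4.5** (Sampling the experts). *The cost of $\overline S_m$ is at most $C\sqrt{npW\ell}$, for an absolute constant $C$.*

**Lemma 4.6** (Saturation). *For polynomial means, the cost of $\overline S_m$ is at most $C_\star V\ell^{D+L+1}$, where $C_\star$ depends only on $(D,L,d,A,T,\Lambda)$.*

If $K\le n$, Lemma 4.3 bounds the cost by $C\ell\sum_kp(B_k)$. If $K>n$, the same bound follows from (4.3), since $p(B_k)\ge D$. Together with Lemmas 4.5 and 4.6, this shows that $S_m$ has cost at most $C\mathfrak D_m$, with $C$ absolute.

### 4.3. Proofs of the oracle inequalities

*Proof of Theorem 3.1.* Let $\kappa$ be a large absolute multiple of $\kappa_0$. By Theorem 4.2, (3.1) and (2.4), for every $m$ and $s\in S_m$,
$$
\frac n{C_1}\mathcal J(\widehat s_{\widehat m})\le\mathcal L_n(\widehat s_{\widehat m})+\operatorname{pen}(\widehat m)+Z\le\mathcal L_n(s)+\operatorname{pen}(m)+\eta+\eta'+Z.\tag{4.4}
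$$
Take expectations, using $\mathbb E\mathcal L_n(s)=n\mathrm{KL}^{\otimes n}(s_0,s)$, and then the infimum over $s$ and $m$. $\square$

*Proof of Theorem 3.2.* Let $\vartheta=\min\{1,\sqrt{C_1}-1\}/(2+\tau)$ and $U=\ln(s_0/\bar s_m)(X_i\mid Y_i)\le\tau$. For $u\le\tau$ one has $u^2\le(2+\tau)(e^{-u}-1+u)$. As $\mathbb Ee^{-U}\le1$, it follows that $\mathbb EU^2\le(2+\tau)\mathbb EU$. Since $\vartheta U\le1$,
$$
\mathbb Ee^{\vartheta U}\le1+\vartheta\mathbb EU+\vartheta^2\mathbb EU^2\le\exp\big(\vartheta\sqrt{C_1}\,\mathbb EU\big).
$$
As in Step 1 above, the positive part $Z'$ of
$$
\sup_m\big\{\mathcal L_n(\bar s_m)-\sqrt{C_1}\,n\mathrm{KL}^{\otimes n}(s_0,\bar s_m)-z_m/\vartheta\big\}
$$
satisfies $\mathbb EZ'\le\Xi/\vartheta$. Apply (4.4) with $\sqrt{C_1}$ in place of $C_1$ and with $s=\bar s_m$. For all $m\in\widetilde{\mathcal M}$ simultaneously,
$$
\frac n{\sqrt{C_1}}\mathcal J(\widehat s_{\widehat m})\le\sqrt{C_1}\,n\mathrm{KL}^{\otimes n}(s_0,\bar s_m)+\frac{z_m}\vartheta+\operatorname{pen}(m)+\eta+\eta'+Z+Z'.
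$$
Take the infimum over $\widetilde{\mathcal M}$, take expectations, and enlarge $\kappa$. $\square$

*Proof of Corollary 3.4.* Apply Theorem 4.2 to the single model $\overline S_{m_\infty}$, with weight zero. Since $\operatorname{pen}(\widehat m)\ge0$, (2.4) gives $\mathcal L_n(\widehat s_{\widehat m})\le\mathcal L_n(s)+\operatorname{pen}(m)+\eta+\eta'$ for every $m$ and $s\in S_m$. Take expectations. $\square$

### 4.4. Proof of the minimax bounds

**Lemma 4.7** (Overlapping experts). *In the setting of Theorem 3.3, let $k\in[2,K]$ and $Q\in[1,1/\sigma]$ be real numbers with $kQ^{D+1}\le V\wedge n$. Then*
$$
\mathcal R_m\ge c\min\Big\{\frac{k\ln(2Q)}n,\ \frac Wk\Big\},
$$
*where $c>0$ depends only on $(D,L,d,A,T,\Lambda)$.*

*Proof of Theorem 3.3.* The upper bounds follow from Theorem 3.1 for one model, from $C_\rho h^2\le\mathrm{JKL}^{\otimes n}_\rho$, and from $h^2\le2$. In case (b), $\ell\asymp\ln n$.

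For the lower bound in (a), let $k=\min\{K,\sqrt{nW},V,n\}$. If $k\ge2$, use Lemma 4.7 with $Q=1$, noting that $W/k\ge k/n$. If $k<2$, Le Cam's two-point bound for $\phi_D(\cdot;0,I)$ and $\phi_D(\cdot;n^{-1/2}e_1,I)$ gives $\mathcal R_m\ge c/n$.

For (b), use Lemma 4.7 with $k=K\wedge\sqrt{nW/\ln n}\ge2$ and $Q=n^{\epsilon/(D+1)}$. Here $W/k\ge k\ln n/n$. $\square$

## 5. Conclusion and perspectives

The number of parameters is the right penalty shape for GLoME and BLoME models only up to a threshold set by the widths and the sample size. Beyond it, additional experts need no additional penalty.

Three limitations remain. The power of $\ell$ in the third regime is not determined. The two terms free of $K$ are exponential in $D+L$, and our lower bounds do not track the dependence on $D$, $L$ or $d$. Finally, as in [20], the oracle inequalities are weak, with the JKL divergence on the left and $C_1>1$.

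## Appendix A. Proofs of the lemmas

### A.1. Proof of Lemma 4.3: few experts

In this proof $C$ is absolute.

*Step 1: gates.* Subtract a common constant so that $\max_kw_k(0)=0$. The polynomial
$$
w_k(y)-w_k(0)=y^\top\Gamma_k^{-1}c_k-\tfrac12y^\top\Gamma_k^{-1}y
$$
is bounded on $\mathcal Y$ by $G=2LA/\gamma^2$, and so are its coefficients. In particular $\sum_ke^{w_k}\ge e^{-G}$.

Raise every intercept $w_k(0)$ that lies below $-2G-2\ln n$ to that level. No numerator in (2.1) decreases, and the denominator grows by at most $K'e^{-G}n^{-2}$, hence by a factor at most $e^{1/n}$. Next round the $p_0=\binom{L+2}2$ coefficients of each polynomial to multiples of $1/(np_0)$, which changes it by at most $1/n$ on $\mathcal Y$. The resulting normalized gates satisfy $g_k\le e^{3/n}\tilde g_k$. Each coefficient takes at most $e^{C\ell}$ values.

*Step 2: means.* Let $\mathcal U=\{\sum_r\alpha_r\psi_r:|\alpha_r|\le T\}$ and $\delta'=\sigma/(2nD)$. We claim that $\mathcal U$ lies within $\delta'/2$, in the supremum norm, of a linear space of dimension at most $\bar q$. Its own span has dimension at most $q$, so only polynomial means need an argument. The low numerical rank of monomials is classical (see [3]), and we give a direct proof.

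Put $\nu=\lceil5\ell\rceil$. Let $E$ be the space of piecewise polynomials of degree less than $\nu$ on the intervals $[1-2^{-i},1-2^{-i-1})$, $0\le i<\nu$, and $[1-2^{-\nu},1]$. For each of the first $\nu$ intervals, consider the complex disc with the same center and three times the radius. It lies in the closed unit disc. By Cauchy's estimates, the Taylor polynomial of $u^r$ at the center has error at most $\frac32 3^{-\nu}\le2^{-\nu}$ on the interval. On the last interval, $|u^r-1|\le d2^{-\nu}$ for $r\le d$.

Thus each univariate monomial is within $q2^{-\nu}\le qe^{-3\ell}\le1/L$ of $E$. Taking products and sums, $\mathcal U$ is within $2Lq^2Te^{-3\ell}\le\delta'/2$ of $E^{\otimes L}$. This space has dimension $(\nu(\nu+1))^L\le(7\ell)^{2L}$, which proves the claim.

A ball of radius $2qT$ in a normed space of dimension at most $\bar q$ has a $\delta'/2$-net with at most $(1+8qT/\delta')^{\bar q}\le e^{C\ell\bar q}$ points. Treating each of the $D$ coordinates in this way gives $\tilde\upsilon_k$ with $|\upsilon_k-\tilde\upsilon_k|^2\le D\delta'^2$ on $\mathcal Y$.

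*Step 3: covariances.* Let $\delta=\sigma^2/(2nD)$. Round the entries within the blocks of $\Sigma_k$ to the nearest multiples of $\delta/D$, and add $\frac32\delta I$. The result satisfies $\delta I\preceq\tilde\Sigma_k-\Sigma_k\preceq2\delta I$, and each entry takes at most $e^{C\ell}$ values. Maximizing the ratio of two Gaussian densities over $x$, as in [17, Proposition C.1], gives
$$
\frac{\phi_D(x;\upsilon_k,\Sigma_k)}{\phi_D(x;\tilde\upsilon_k,\tilde\Sigma_k)}\le\Big(\frac{\det\tilde\Sigma_k}{\det\Sigma_k}\Big)^{1/2}e^{|\upsilon_k-\tilde\upsilon_k|^2/(2\delta)}\le e^{D\delta/\sigma^2+1/(4n)}\le e^{1/n}.
$$
The densities $\sum_k\tilde g_k\phi_D(\cdot;\tilde\upsilon_k,\tilde\Sigma_k)$ form the required set. $\square$

### A.2. Proof of Lemma 4.4: Gaussian gating networks

Define $\zeta_k(y)=2y+\gamma^2\nabla w_k(y)$. Since $\gamma^2|\nabla w_k(y)|\le|y-c_k|\le2A\sqrt L$, all these points lie in the ball $\mathbb B$ of radius $3A\sqrt L$ centered at $(1,\dots,1)$.

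The Hessian of $w_k$ is $-\Gamma_k^{-1}\succeq-\gamma^{-2}I$, so
$$
w_k(y)-w_k(y')\le\langle\nabla w_k(y),y-y'\rangle+\frac{|y-y'|^2}{2\gamma^2}.
$$
Add the same inequality for an index $j$, with $y$ and $y'$ exchanged. In the following ratio the normalizing sums cancel, and we obtain
$$
\gamma^2\ln\frac{g_k(y)\,g_j(y')}{g_k(y')\,g_j(y)}\le\langle\zeta_k(y)-\zeta_j(y'),y-y'\rangle-|y-y'|^2\le\tfrac14|\zeta_k(y)-\zeta_j(y')|^2.\tag{A.1}
$$

Partition $\mathbb B$ into at most $(1+6A/\gamma)^L$ sets of diameter at most $2\gamma\sqrt L$. Let $y_k$ maximize $g_k$, and group the indices according to the set containing $\zeta_k(y_k)$. Fix an index $j$ in a group. For any $k$ in the same group, (A.1) and $g_j(y_j)\ge g_j(y_k)$ give $\bar g_k\le e^Lg_k(y_j)$. The gates sum to one at $y_j$, so each group contributes at most $e^L$. The total is at most $(7eA/\gamma)^L\le\Omega$. $\square$

### A.3. Proof of Lemma 4.5: sampling the experts

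Let $k_0=\sqrt{nW/(p\ell)}$. If $k_0<1$ or $k_0>n$, the claim follows from (4.3). Otherwise put $K'=\lceil k_0\rceil\le n$ and $a=\Omega/K'$.

Given $s\in\overline S_m$, draw independent indices $I_0,I_1,\dots,I_{K'}$ with probabilities proportional to $\bar g_k$. Set
$$
u_i=\Big(\sum_k\bar g_k\Big)\frac{g_{I_i}}{\bar g_{I_i}},\qquad \xi_i=u_i\varphi_{I_i},\qquad \bar u=\frac1{K'}\sum_{i=1}^{K'}u_i,\qquad \bar\xi=\frac1{K'}\sum_{i=1}^{K'}\xi_i .
$$
At every $(x,y)$ we have $\mathbb Eu_i=1$ and $\mathbb E\xi_i=s$. Lemma 4.4 gives $0<u_i\le\Omega$ and $0<\xi_i\le\Omega F$. The ratio $s'=\bar\xi/\bar u$ is a density (2.1)–(2.2) with $K'$ experts, whose weights are proportional to $\pi_{I_i}/\bar g_{I_i}$.

We use exchangeability, as in the classical analysis of Laplace's add-one estimator:
$$
\mathbb E\frac s{\bar\xi+aF}=K'\,\mathbb E\frac{\xi_0}{\Omega F+\xi_1+\dots+\xi_{K'}}\le K'\,\mathbb E\frac{\xi_0}{\xi_0+\dots+\xi_{K'}}=\frac{K'}{K'+1}.
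$$
By Jensen's inequality, $\ln s\le\mathbb E\ln(\bar\xi+aF)$. Moreover $\bar\xi+aF\le(\bar u\vee\frac12)(s'+2aF)$. Since $(\frac12-u)_+\le\frac12(1-u)^2$,
$$
\mathbb E\ln(\bar u\vee\tfrac12)\le\mathbb E(\bar u\vee\tfrac12)-1=\mathbb E(\tfrac12-\bar u)_+\le\tfrac12\operatorname{Var}\bar u\le\tfrac a2 .
$$

Choose $t'$ from Lemma 4.3 with $s'\le e^{4/n}t'$, and put $t=(t'+2aF)/(1+2a\int F)$. Then, pointwise,
$$
\ln s\le\mathbb E\ln t+\frac a2+2a\int F+\frac4n\le\mathbb E\ln t+\frac{3W}{K'}+\frac4n .
$$
This is (4.1). The sampled partitions can be listed in at most $D^{DK'}$ ways, and $D\ln D\le p\ell$. So $t$ ranges over a set, independent of $s$, of log-cardinality at most $CK'p\ell$. The cost is at most $3nW/K'+4+CK'p\ell\le C'\sqrt{npW\ell}$. $\square$

### A.4. Proof of Lemma 4.6: saturation

Here constants depend only on $(D,L,d,A,T,\Lambda)$. Choose a box $\mathcal X=[-C\sqrt\ell,C\sqrt\ell]^D$, of volume at least one, with $\int_{\mathcal X^c}F\le1/n$. Then choose a constant $b$ so large that $\varepsilon=e^{-b\ell}$ satisfies
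$$
6\varepsilon\Omega\sigma^{-D}\operatorname{vol}(\mathcal X)\le1/n.\tag{A.2}
$$
We use the following fact twice.

> $(*)$ If a polynomial $u$ of bounded degree oscillates by at most $C\ell$ on a set, then some polynomial $v$ of degree at most $C'\ell$ satisfies $|v-e^u|\le\varepsilon e^u$ on that set.

Indeed, after subtracting a constant we have $|u|\le C\ell$. The first $\nu$ terms of the exponential series then have relative error at most $e^{C\ell}(C\ell)^\nu/\nu!$. This is below $\varepsilon$ when $\nu$ is a large multiple of $\ell$.

Fix $s\in\overline S_m$ and write $\chi_k=g_k/\bar g_k\le1$.

*Step 1: gates.* Let $r=\gamma\sqrt\ell$. Partition $\mathcal Y$ into cubes $\mathcal Q$ of side $1/\lceil1/r\rceil$. Partition the ball $\mathbb B$ of Section A.2 into at most $C\gamma^{-L}$ sets $\mathcal Z$ of diameter at most $r$. Say that $k$ *uses* the pair $(\mathcal Q,\mathcal Z)$ if some $y\in\mathcal Q$ satisfies $\chi_k(y)\ge\varepsilon$ and $\zeta_k(y)\in\mathcal Z$.

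Suppose that $k$ uses $(\mathcal Q,\mathcal Z)$ at $y$ and that $j$ uses $(\mathcal Q',\mathcal Z)$ at $y'$. The left side of (A.1) is then at least $2\gamma^2\ln\varepsilon=-2br^2$. Hence $|y-y'|^2\le r|y-y'|+2br^2$, so $|y-y'|\le Cr$. Each $\mathcal Z$ therefore belongs to at most $C$ used pairs, and at most $C\gamma^{-L}$ pairs are used in total.

For each used pair, fix one index $j$ that uses it, and let $k$ be any index using the same pair. The maps $\zeta_k$ and $\zeta_j$ are $3$-Lipschitz, so on $\mathcal Q$
$$
\gamma^2|\nabla(w_k-w_j)|=|\zeta_k-\zeta_j|\le Cr .
$$
Thus $w_k-w_j$ oscillates by at most $Cr^2/\gamma^2=C\ell$ on $\mathcal Q$. By $(*)$, the function $\chi_k=g_je^{w_k-w_j}/\bar g_k$ is within $\varepsilon$, on $\mathcal Q$, of $g_j$ times a polynomial of degree at most $C\ell$. On a cube where $k$ uses no pair, $\chi_k$ is within $\varepsilon$ of zero. Call the resulting piecewise approximation $a_k$.

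*Step 2: experts.* Cut $\mathcal X$ into at most $C\sigma^{-D}$ cubes, and each $\mathcal Q$ into at most $(1+\gamma/\sigma)^L$ cubes, all of side at most $\sigma\sqrt\ell$. Call a product of two such cubes a cell. The means are $C$-Lipschitz, so $|\Sigma_k^{-1/2}(x-\upsilon_k(y))|$ oscillates by at most $C\sqrt\ell$ on a cell.

The polynomial $\frac12|\Sigma_k^{-1/2}(x-\upsilon_k(y))|^2$ is therefore either at least $b\ell$ throughout the cell or at most $C\ell$ throughout it. In the first case approximate $\varphi_k$ by zero, and in the second use $(*)$. In both cases the error is at most $\varepsilon\sigma^{-D}$. Multiplying by $a_k$ gives a function $a_k'$ with
$$
|a_k'-\chi_k\varphi_k|\le3\varepsilon\sigma^{-D}\qquad\text{on }\mathcal X\times\mathcal Y .
$$

*Step 3: reduction.* Count the used pairs, the cells above each cube $\mathcal Q$, and the monomials. All the pairs $(a_k,a_k')$ lie in one linear space, which may depend on $s$, of dimension at most
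$$
C\gamma^{-L}(1+\gamma/\sigma)^L\sigma^{-D}\ell^{D+L}\le C'V\ell^{D+L}.
$$
By Carathéodory's theorem there are $\omega_k\ge0$, at most $K_*=\lceil C'V\ell^{D+L}\rceil+1$ of them nonzero, with
$$
\sum_k\omega_k=\sum_k\bar g_k\le\Omega,\qquad \sum_k\omega_k(a_k,a_k')=\sum_k\bar g_k(a_k,a_k').
$$
Since $\sum_k\bar g_k\chi_k=1$ and $\sum_k\bar g_k\chi_k\varphi_k=s$, we obtain
$$
\sum_k\omega_k\chi_k\le1+2\varepsilon\Omega\ \text{ on }\mathcal Y,\qquad s\le\sum_k\omega_k\chi_k\varphi_k+6\varepsilon\Omega\sigma^{-D}\ \text{ on }\mathcal X\times\mathcal Y .
$$
The ratio $s'=\sum_k\omega_k\chi_k\varphi_k/\sum_k\omega_k\chi_k$ is a density (2.1)–(2.2) with at most $K_*$ experts. By (A.2),
$$
s\le e^{1/n}s'+f,\qquad f=\frac{\mathbf 1_{\mathcal X}}{n\operatorname{vol}(\mathcal X)}+F\mathbf 1_{\mathcal X^c},\qquad \int f\le\frac2n,
$$
and $f$ does not depend on $s$.

If $K_*>n$, the lemma follows from (4.3). Otherwise split experts so that $s'$ has exactly $K_*$ of them, and apply Lemma 4.3 with single blocks to get $s'\le e^{4/n}t'$. Then $s\le e^{7/n}(t'+f)/(1+\int f)$. The cost is at most $7+CK_*\ell$. $\square$

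### A.5. Proof of Lemma 4.7: overlapping experts

*Step 1: construction.* Let $P_0=2^{16}$. Choose $c_0\in(0,1]$, depending on $L$, so that the numbers $\delta_v=e^{-|v|^2/(4c_0^2)}$ have sum at most $1/4$ over $v\in\mathbb Z^L\setminus\{0\}$. Let $J,N,R,M$ be positive integers, all powers of two, with
$$
J\le1\vee\frac{c_0}\gamma,\qquad P_0\le N\le\frac{P_0}\sigma,\qquad R\le1\vee\frac N{2J},\qquad P:=\frac{N^DR^L}M\ge P_0.\tag{A.3}
$$
Put $H=J^LM$ and assume that $2H\le K$.

Divide $\mathcal Y$ into cubes of side $1/J$, with centers $c_j$, $j\in[J]^L$. Let $G_j$ be the normalized Gaussian gates with these centers, equal weights and covariance $(c_0/J)^2I$. If $J=1$, use covariance $I$. When $\|y-c_i\|_\infty\le1/(4J)$, we have $|y-c_j|^2-|y-c_i|^2\ge|j-i|^2/(2J^2)$. For such $y$,
$$
G_j(y)\le\delta_{j-i}\quad(j\ne i),\qquad G_i(y)\ge\tfrac34.\tag{A.4}
$$

With $\varsigma=P_0/N\in[\sigma,1]$, consider the $N^DR^L$ experts
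$$
\varphi_{a,b}(x\mid y)=\phi_D\big(x;\,b+\langle a,y\rangle e_1,\ \varsigma^2I\big),\qquad a\in\tfrac{2J}N\{0,\dots,R-1\}^L,\quad b\in\tfrac1N\{0,\dots,N-1\}^D .
$$
Their coefficients lie in $[0,1]$. Split them into $M$ groups of size $P$. For $j\in[J]^L$ and $l\in[M]$, let $\theta_{j,l}$ be uniform in group $l$, independently. For $0<\beta\le\min\{1/(2M),N^{-D}\}$, define
$$
s_\theta(x\mid y)=\sum_jG_j(y)\Big[(1-M\beta)\phi_D(x;0,I)+\beta\sum_{l=1}^M\varphi_{\theta_{j,l}}(x\mid y)\Big],\qquad \Delta^2=M\beta^2N^D\le\tfrac12 .
$$
This density has at most $2H$ experts, all with diagonal covariances. After splitting experts if necessary, it belongs to $\overline S_m$.

*Step 2: information.* Let $\bar s=\mathbb E_\theta s_\theta\ge\frac12\phi_D(\cdot;0,I)$. The means are bounded and $\varsigma\le1$, so a Gaussian integration gives $\int\varphi_{a,b}^2/\phi_D(\cdot;0,I)\,dx\le CN^D$. Bound the Kullback–Leibler divergence by the $\chi^2$ divergence, and use the independence of the $\theta_{j,l}$ and $\sum_jG_j^2\le1$. The mutual information $\mathcal I$ between $\theta$ and the sample satisfies
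$$
\mathcal I\le n\,\mathbb E_\theta\mathrm{KL}^{\otimes n}(s_\theta,\bar s)\le n\iint\frac{\operatorname{Var}_\theta s_\theta}{\bar s}\,dx\,dy\le Cn\Delta^2.\tag{A.5}
$$

*Step 3: separation in $L^2$.* Let $f_\theta(x,y)=\sum_{z\in\mathbb Z^D}s_\theta(x+z\mid y)$ be the density of $(X\bmod1,Y)$ on $[0,1)^D\times\mathcal Y$. Suppose that $\theta$ and $\theta'$ differ in at least $H/2$ coordinates. Let $u_{j,a,b}\in\{-1,0,1\}$ be the difference of the indicators that $\theta$ and $\theta'$ select $(a,b)$ in cube $j$. Then $\sum u_{j,a,b}^2\ge H$.

For $\xi\in\{N,\dots,2N-1\}^D$,
$$
\int_{[0,1)^D}e^{2\pi\mathrm i\langle\xi,x\rangle}(f_\theta-f_{\theta'})\,dx=\beta e^{-2\pi^2\varsigma^2|\xi|^2}\sum_jG_j(y)\Psi_j(y),
$$
where
$$
\Psi_j(y)=\sum_a\hat u_{j,a}(\xi)e^{2\pi\mathrm i\xi_1\langle a,y\rangle},\qquad \hat u_{j,a}(\xi)=\sum_bu_{j,a,b}e^{2\pi\mathrm i\langle\xi,b\rangle}.
$$
The exponentials in $\Psi_j$ are orthogonal on every axis-parallel cube of side $r=N/(2J\xi_1)$, and $1/(4J)\le r\le1/(2J)$. On such a cube $\Psi_j$ has $L^2$ norm $r^{L/2}\nu_j$, where $\nu_j^2=\sum_a|\hat u_{j,a}(\xi)|^2$.

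On the cube of side $r$ centered at $c_i$, (A.4) shows that $\sum_jG_j\Psi_j$ has norm at least
$$
r^{L/2}\Big(\tfrac34\nu_i-\sum_{j\ne i}\delta_{j-i}\nu_j\Big).
$$
These cubes are disjoint. The triangle inequality in $\ell^2$ and Young's convolution inequality give
$$
\Big\|\sum_jG_j\Psi_j\Big\|_{L^2(\mathcal Y)}^2\ge\tfrac14r^L\sum_j\nu_j^2 .
$$
Now $\varsigma^2|\xi|^2\le4DP_0^2$. Also $\xi$ runs over all residues modulo $N$, so $\sum_\xi|\hat u_{j,a}(\xi)|^2=N^D\sum_bu_{j,a,b}^2$. By Bessel's inequality,
$$
\|f_\theta-f_{\theta'}\|_2^2\ge c\beta^2J^{-L}N^DH=9c_1^2\Delta^2\tag{A.6}
$$
for a constant $c_1>0$.

*Step 4: separation in Hellinger distance.* At fixed $(x,y)$, the variable $f_\theta$ is a bounded deterministic term plus $H$ independent nonnegative terms, each at most $C\beta N^D\le C$. For fixed $a$, the sum $\sum_{b,z}\varphi_{a,b}(x+z\mid y)$ is a Gaussian sum over a lattice of mesh $1/N\le\varsigma$, so it is at most $CN^D$. The expectations of the random terms therefore add up to at most $C\beta R^LN^D/P=C\beta M$.

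It follows that $\mathbb Ef_\theta\le C$ and $\operatorname{Var}f_\theta\le C\Delta^2$. Consequently
$$
\mathbb E(f_\theta-\mathbb Ef_\theta)^4\le3(\operatorname{Var}f_\theta)^2+C\operatorname{Var}f_\theta\le C'\Delta^2 .
$$
For a level $b_0\ge2\sup\mathbb Ef_\theta$, this gives $\mathbb E\|(f_\theta-b_0)_+\|_2^2\le4C'\Delta^2/b_0^2$. Call $\theta$ *regular* if $\|(f_\theta-b_0)_+\|_2\le c_1\Delta$. By Markov's inequality, we can fix the constant $b_0$ so that $\theta$ is regular with probability at least $3/4$.

Reduction modulo one does not increase the Hellinger distance. If two regular parameters differ in at least $H/2$ coordinates, (A.6) therefore gives
$$
h(s_\theta,s_{\theta'})\ge\frac{\|f_\theta\wedge b_0-f_{\theta'}\wedge b_0\|_2}{2\sqrt{b_0}}\ge\frac{c_1\Delta}{2\sqrt{b_0}}=:2c_2\Delta .
$$

*Step 5: Fano's argument.* For an estimator $\widehat s$, let $\mathcal E$ be the event that $\theta$ is regular and $h(s_\theta,\widehat s)<c_2\Delta$. For fixed data, any two parameters in $\mathcal E$ agree in more than $H/2$ coordinates. If $\theta$ were independent of the data, $\mathcal E$ would thus have probability at most $2^HP^{-H/2}\le P^{-H/4}$. The data processing inequality yields
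$$
\mathbb P(\mathcal E)\le\frac{\mathcal I+\ln2}{(H/4)\ln P}\le\frac12\qquad\text{whenever }\mathcal I\le\frac{H\ln P}{16}.
$$
In that case $h(s_\theta,\widehat s)\ge c_2\Delta$ with probability at least $1/4$. Take the largest admissible $\beta$ for which (A.5) guarantees this condition. We obtain
$$
\mathcal R_m\ge c\min\Big\{\frac{N^D}M,\ \frac M{N^D},\ \frac{H\ln P}n\Big\}.\tag{A.7}
$$

*Step 6: choice of the integers.* Let $N_0=P_02^{\lfloor\log_2Q\rfloor}$ and $P=N_0^D\asymp Q^D$. Keep $M=N^DR^L/P$ throughout. Start from $(J,N,R)=(1,N_0,1)$. Double $J$ as long as (A.3) allows, then do the same with $N$, and then with $R$.

Along this sequence $H$ starts at $1$ and grows by a factor at most $2^{D\vee L}$ per step. At the end $J\asymp1/\gamma$, $N\asymp1/\sigma$ and $R\asymp1\vee(\gamma/\sigma)$, so $H\ge cV/P\ge c'k$. Stop at the last stage with $H\le k/2$. Then $ck\le H\le K/2$.

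Since $kQ^{D+1}\le n$ and $\ln(2Q)\le Q$,
$$
\frac{H\ln P}n\ge c\,\frac{k\ln(2Q)}n,\qquad \frac M{N^D}\ge\frac1P\ge c\,\frac{k\ln(2Q)}n .
$$
If $R=1$, then $N^D/M=P\ge1\ge k\ln(2Q)/n$. If $R>1$, then $J$ and $N$ are maximal, so $N^D/M=J^LN^D/H\ge cW/k$. In both cases (A.7) proves the lemma. $\square$
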